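\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\BB}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
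\newcommand{\fd}{\mathfrak d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\bf Strong Solvability of the Optimal Feedback for Reflected FBSDEs with Degenerate Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of reflected forward-backward stochastic differential equations on a fixed Brownian basis. The control enters the diffusion coefficient, which may be degenerate and of variable rank. The data are bounded and Lipschitz, the dynamics are $C^{1,1}$ in the state, the diffusion depends continuously on time and state as a Lipschitz function of the control, and the costs are semiconcave. The Hamiltonian is assumed to grow quadratically away from its minimizer. From the viscosity solution of the obstacle problem we construct a feedback law, defined almost everywhere off the obstacle. A control is optimal if and only if it follows this law until the obstacle is reached. For every initial time and almost every initial state, the closed-loop equation has a pathwise unique strong solution up to that time. The same holds from every initial point at which the noise directions span the state space. From these points an optimal control exists, it is unique until the obstacle is reached, and every minimizing sequence converges to it there. No convexity in the state and no regularity of the feedback law are assumed.
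\end{abstract}

\section{Introduction}

Dynamic programming offers a recipe for an optimal control: solve the Hamilton--Jacobi--Bellman (HJB) equation, minimize the Hamiltonian at the derivatives of the solution, and insert the minimizer into the state equation; see \cite{FR,YZ}. A verification theorem certifies the outcome, provided that the resulting closed-loop equation can be solved. For degenerate diffusions the value function is in general only a viscosity solution. Verification theorems for this case were obtained by Zhou, Yong and Li \cite{ZYL} and by Gozzi, \'Swi\k{e}ch and Zhou \cite{GSZ}. Liu, Hu and Wei \cite{LHW} extended them to reflected forward-backward stochastic differential equations (FBSDEs). Their feedback theorems start from a law that is assumed to be Lipschitz in the state. At the end of their Section 4 they leave open the solvability of the closed-loop system for a law derived from the viscosity solution, together with the identification of the process $Z$.

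Compactness methods give optimal controls in the weak formulation \cite{ENJ}, but these need not be adapted to the given Brownian motion. Cox and Robinson \cite{CR} describe a control problem whose optimal closed-loop equation has no strong solution. In the strong formulation, existence is known for linear-convex problems \cite{YZ}, and when nondegeneracy makes the value function smooth \cite{FR,Kr}. It is also known when the control acts on the drift through the noise \cite{FT}, and under conditions that make the value function $C^{1,1}$ \cite{dFSW}. For deterministic problems, uniqueness of the optimal trajectory for almost every initial state is classical \cite{CS}. The closest stochastic result is due to Lions and Seeger \cite{LS}. They obtain a unique strong solution, for almost every initial state, when the drift is one-sided Lipschitz and the diffusion coefficient is constant in space. This applies to drift control with a quadratic Hamiltonian.

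This paper treats nonconvex problems in which the control enters a \emph{degenerate diffusion coefficient}. The feedback then depends on the Hessian of the value function. The Hessian exists only almost everywhere, while the optimal state may live on a null set. We assume the regularity conditions (H1) and (H2) below, and one structural condition (H3): the Hamiltonian grows quadratically away from its minimizer in the control variable. We prove two theorems.

Theorem \ref{th-ver} gives a single Borel law $\bu$, defined on a set $\cD$, such that from every initial point a control is optimal if and only if it follows $\bu$ until the obstacle is reached. It also identifies $(Y,Z,K)$ up to that time. Theorem \ref{th-main} is the main result. For every initial time and almost every initial state, the closed-loop equation has a pathwise unique strong solution up to that time. Solutions are required to lie in $\cD$, where the coefficients are defined, at almost every time. Hence an optimal control exists in the strong formulation, and all minimizing sequences converge to it before the obstacle is reached. The same holds from every point at which the noise directions span $\R^n$, even if the noise degenerates later. A large constant obstacle gives these results for recursive and classical costs without reflection.

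Here is the idea of the proof. Apply a nearly optimal control from initial states displaced by $r$. By semiconcavity this loses $O(r^2)$. By (H3), the control is then within $O(r)$, in mean square, of the almost everywhere defined feedback on a ball of radius $r$ around the trajectory. Such difference quotient estimates go back to Evans and Gomes \cite{EG}. Comparing two trajectories through overlapping balls is an idea from the theory of rough differential equations \cite{CDL,CJ}. With control in the diffusion, however, this estimate is critical. By It\^o's isometry, a difference of size $r$ between two controls separates the trajectories by $r$, however short the time interval. So the estimate does not exclude branching.

We improve $O(r)$ to an arbitrarily small multiple of $r$ on a well chosen time window. Condition (H3) forces blow-ups of the HJB equation to be uniformly parabolic along the noise directions. By the Evans--Krylov theorem, second differences of the value function along these directions are then asymptotically independent of the scale. The losses incurred on the windows belonging to different scales therefore telescope, and one of them is small.

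Section 2 formulates the problem and collects regularity properties. Section 3 constructs the feedback law and proves the verification theorem. Section 4 proves strong solvability. Section 5 gives examples, one of which shows that (H3) cannot be dropped.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F=(\cF_s)$, and let $U\subset\R^l$ be compact and nonempty. A control on $[t,T]$ is an $\mathbb F$-progressive $U$-valued process. Given $(t,x)\in[0,T)\times\R^n$ and a control $u$, consider
\begin{equation}\label{SDE}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x,
\end{equation}
and the square integrable solution of the reflected BSDE \cite{EKPPQ}
\begin{equation}\label{RBSDE}
\left\{\begin{aligned}
&dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+dK_s+Z_s\cdot dB_s,\qquad Y_T=\Phi(X_T),\\
&Y_s\le h(s,X_s),\qquad \int_t^T\big(h(s,X_s)-Y_s\big)\,dK_s=0.
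\end{aligned}\right.
\end{equation}
Here $K$ is continuous and nondecreasing, with $K_t=0$. Put $J(t,x;u)=Y_t$ and $V(t,x)=\essinf_uJ(t,x;u)$. A control $u$ is \emph{optimal} if $J(t,x;u)=V(t,x)$ a.s. A sequence $(u^j)$ is \emph{minimizing} if $\E J(t,x;u^j)\to V(t,x)$.

We often write $q=(t,x)$. The Hamiltonian and the HJB equation are
\begin{gather}
\HH(q,y,p,P,u)=\tfrac12\tr\big(\sigma\sigma^\top(q,u)P\big)+p\cdot b(q,u)+f\big(q,y,\sigma(q,u)^\top p,u\big),\notag\\
\max\Big\{V-h,\ -V_t-\min_{u\in U}\HH(q,V,V_x,V_{xx},u)\Big\}=0,\qquad V(T,\cdot)=\Phi.\label{HJB}
\end{gather}
The following assumptions are in force throughout Sections 2--4.

\medskip\noindent{\bf (H1).} The functions $b,\sigma,f,\Phi,h$ are bounded and Lipschitz in all their variables, and $\Phi\le h(T,\cdot)$. For some modulus of continuity $\omega$,
$$|\sigma(q,u)-\sigma(q,u')-\sigma(q',u)+\sigma(q',u')|\le\omega(|q-q'|)\,|u-u'|.$$

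\noindent{\bf (H2).} The derivatives $b_x,\sigma_x$ exist and are Lipschitz in $x$. The function $f$ is semiconcave in $(x,y,z)$, and $\Phi,h$ are semiconcave in $x$. The constants are uniform in the remaining variables.

\medskip\noindent{\bf (H3).} For each $R$ there is $\kappa_R>0$ with the following property. If $|y|+|p|+\max_u|\sigma^\top P\sigma|(q,u)\le R$, then there is $\psi=\psi(q,y,p,P)\in U$ such that
$$\HH(q,y,p,P,u)\ge\HH(q,y,p,P,\psi)+\kappa_R|u-\psi|^2,\qquad u\in U.$$

The last condition in (H1) holds if $\sigma$ is $C^1$ in $u$ on the convex hull of $U$, with uniformly continuous derivative. The minimizer $\psi$ is unique, hence continuous.

We write $\avg$ for an average with respect to Lebesgue measure, and $o_\PP$ for a term that is negligible in probability. The time $T'<T$ is arbitrary. Constants $C$ depend only on the data and on $T'$.

The first lemma is known. Part (i) follows from the dynamic programming principle of \cite{WY,BL}, and (ii) is \cite[Theorem 1.1 and Remark 1.3]{BHL}. Part (iii) follows from the comparison theorem for BSDEs.

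\begin{lemma}\label{le-known}
{\rm(i)} The function $V$ is deterministic, bounded, continuous, and Lipschitz in $x$ uniformly in $t$. It is a viscosity solution of \eqref{HJB}, and $V=\inf_u\E J$. For every control,
$$V(s,X_s)\le Y_s,\qquad V(t,x)\le\E V(t+\lambda,X_{t+\lambda})+\lambda\sup|f|\quad(0\le\lambda\le T-t).$$

{\rm(ii)} $V$ is Lipschitz on $[0,T']\times\R^n$.

{\rm(iii)} For a stopping time $\theta\in[t,T]$, let $\cY^\theta$ solve the nonreflected BSDE on $[t,\theta]$ with driver $f$ and terminal value $h(\theta,X_\theta)1_{\theta<T}+\Phi(X_T)1_{\theta=T}$. Then $Y_t\le\cY^\theta_t$. Equality holds for $\theta=\tau_Y:=T\wedge\inf\{s:Y_s=h(s,X_s)\}$, and $K_{\tau_Y}=0$.
\end{lemma}

Let $X$ solve the state equation with control $u$ after a stopping time $\alpha$. We denote by $X^\eta$ the solution with the same control and with $X^\eta_\alpha=X_\alpha+\eta$. The next lemma is the standard differentiability of stochastic flows \cite[Section 4.6]{Ku}. Its estimates follow from the Burkholder--Davis--Gundy, Gronwall and Kolmogorov inequalities.

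\begin{lemma}\label{le-flow}
There is a version for which $\eta\mapsto X^\eta_s$ is $C^1$, with an invertible derivative $J_s^\eta$ that is continuous in $(s,\eta)$. Conditionally on $\cF_\alpha$, and with $C$ independent of $u$, $\alpha$ and $X_\alpha$,
\begin{gather*}
\E\sup_s|X_s^\eta-X_s|^4\le C|\eta|^4,\qquad \E\sup_s|(J_s^0)^{-1}|^2\le C,\\
\E\sup_{s\le\alpha+\lambda,\ |\eta|\le1}|J^\eta_s-I|^2\le C\lambda,\qquad
\E\sup_{s\le\alpha+\lambda}|X_s^\eta-X_s-J^0_s\eta|^2\le C\lambda|\eta|^4 .
\end{gather*}
\end{lemma}

We use two results from analysis. The first is in \cite[Appendix 2]{Kr}. The second is the Evans--Krylov interior estimate \cite{Kr,Wa}, applied on large cylinders.

\begin{lemma}\label{le-pde}
{\rm(i)} A function that is convex in $x$ and monotone in $t$ has, at almost every point, an expansion of first order in $t$ and second order in $x$, with remainder $o(|s-t|+|y-x|^2)$.

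{\rm(ii)} Let $F(P)=\inf_{(a,c)}\{\tr(aP)+c\}$, where $(a,c)$ ranges over a bounded set and the matrices $a$ are uniformly positive definite. Suppose that $v$ has bounded weak derivatives $v_s,v_{\xi\xi}$ on $(0,\infty)\times\R^k$, and $v_s+F(v_{\xi\xi})=0$ a.e. Then, for some $\gamma>0$, the $\gamma$-H\"older seminorm of $v_{\xi\xi}$ on parabolic cylinders of radius $R\ge1$ is $O(R^{-\gamma})$. Hence $v_{\xi\xi}$ is constant.
\end{lemma}

Fix a probability measure $\nu$ with support $U$, and put
$$\Sigma(q)=\Big(\int_U\sigma\sigma^\top(q,u)\,\nu(du)\Big)^{1/2},\qquad \cN(q)=\operatorname{range}\Sigma(q).$$
The matrix $\Sigma$ is bounded and uniformly continuous. The space $\cN(q)$ of \emph{noise directions} is spanned by the columns of all the matrices $\sigma(q,u)$, $u\in U$. We write $D^+V(q)$ for the superdifferential of $V$ in $x$.

\begin{lemma}\label{le-reg}
{\rm(i)} There is $c_0$ such that $V(t,\cdot)-c_0|\cdot|^2$ is concave for every $t$.

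{\rm(ii)} Let $t\le T'$ and $p\in D^+V(q)$, and let $\varsigma$ be $\sigma(q,u)$ or $\Sigma(q)$. Then, for all $e$,
\begin{equation}\label{hor}
|V(t,x+\varsigma e)-V(q)-p\cdot\varsigma e|\le C|e|^2 .
\end{equation}

{\rm(iii)} The vector $\zeta(q,u)=\sigma(q,u)^\top p$ does not depend on $p\in D^+V(q)$. It is bounded, Lipschitz in $u$, and $\frac12$-H\"older in $q\in[0,T']\times\R^n$.
\end{lemma}

\begin{proof}
(i) Fix $u$, and let $\theta=\tau_Y$ for the initial state $x$. Let $(\cY,\cZ)$ and $(\cY^\pm,\cZ^\pm)$ solve the BSDEs of Lemma \ref{le-known}(iii), with this $\theta$, for the initial states $x$ and $x\pm\eta$. By Lemma \ref{le-flow} and the $L^4$ estimates for BSDEs,
$$\rho:=\sup_s\big(|X^\eta-X^{-\eta}|^2+|X^\eta+X^{-\eta}-2X|+|\cY^+-\cY^-|^2\big)+\int_t^\theta|\cZ^+-\cZ^-|^2ds$$
has $L^2$ norm at most $C|\eta|^2$. By semiconcavity, $\cY^++\cY^--2\cY$ has terminal value at most $C\rho$. Its driver is at most $C(|\cY^++\cY^--2\cY|+|\cZ^++\cZ^--2\cZ|)$ plus a nonnegative term with integral at most $C\rho$. Comparison gives $V(t,x+\eta)+V(t,x-\eta)\le2\E J(t,x;u)+C|\eta|^2$. Now take the infimum over $u$.

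(ii) Apply Lemma \ref{le-known}(i) and (ii) with the constant control $u$. Since $\E|X_{t+\lambda}-x-\sigma(q,u)(B_{t+\lambda}-B_t)|\le C\lambda$, we get
$$\E V\big(t,x+\sqrt\lambda\,\sigma(q,u)g\big)\ge V(q)-C\lambda,$$
where $g$ is a standard Gaussian vector. This holds for $\lambda\le(T-T')/2$, and for larger $\lambda$ because $V$ is bounded.

The function $\chi(\xi)=V(q)+p\cdot\xi+c_0|\xi|^2-V(t,x+\xi)$ is convex and nonnegative, and $\chi(0)=0$. We have shown that $\E\chi(\sqrt\lambda\sigma g)\le C\lambda$. For $|e|=1$, Jensen's inequality conditionally on $g\cdot e$ gives $\PP(g\cdot e\ge1)\,\chi(\sqrt\lambda\sigma e)\le C\lambda$. This proves \eqref{hor} for $\sigma$. Next, $\Sigma e=\int\sigma(q,u)e_u\,\nu(du)$ with $e_u=\sigma(q,u)^\top\Sigma^+e$, where $\Sigma^+$ is the pseudoinverse. Since $\int|e_u|^2d\nu\le|e|^2$, Jensen's inequality gives $\chi(\Sigma e)\le C|e|^2$.

(iii) Subtracting \eqref{hor} at $q$ and at $q'$, for any choice of supergradients, gives
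$$|(\zeta(q,u)-\zeta(q',u))\cdot e|\le C\big(|q-q'|(1+|e|)+|e|^2\big).$$
For $q=q'$ let $e\to0$. Otherwise take $|e|=|q-q'|^{1/2}$. The other assertions hold because $p$ is bounded.
\end{proof}

\section{Stochastic Verification Theorem}

By Lemmas \ref{le-known}(ii), \ref{le-pde}(i) and \ref{le-reg}(i), $V$ has a parabolic second order expansion at every point of a Borel set $\cR\subset(0,T)\times\R^n$ of full measure. On $\cR$ define
$$\bu_0(q)=\psi(q,V,V_x,V_{xx}),\qquad G(q,u)=V_t+\HH(q,V,V_x,V_{xx},u).$$
Off $\cR$, let $\bu_0$ be a fixed element of $U$, and let $G=1$.

On $\cR$, equation \eqref{HJB} holds pointwise, and $\sigma^\top V_{xx}\sigma$ is bounded for $t\le T'$ by \eqref{hor}. So (H3) gives $\kappa=\kappa(T')>0$ such that
\begin{equation}\label{gap}
\kappa|u-\bu_0(q)|^2\le G(q,u)\le C,\qquad q\in[0,T']\times\R^n,\ u\in U .
\end{equation}
Moreover $G(q,\bu_0(q))=0$ on $\cR\cap\cC$, where $\cC=\{(t,x):t<T,\ V(t,x)<h(t,x)\}$.

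\begin{definition}\label{def-fb}
Let $\cD$ be the set of points $(s,x)$, $s<T$, for which some $u\in U$ satisfies
$$\lim_{r\to0}\ \avg_{|y-x|\le r}G(s,y,u)=0 .$$
The feedback law $\bu:\cD\to U$ assigns this $u$ to $(s,x)$.
\end{definition}

By \eqref{gap}, $\bu(s,x)$ is the Lebesgue value of $\bu_0(s,\cdot)$ at $x$. So it is unique, and $\cD$ and $\bu$ are Borel. By Lebesgue's differentiation theorem, applied to $(V_t,V_x,V_{xx})$, the set $\cD$ contains almost every point of $\cC$, and $\bu=\bu_0$ a.e.\ on $\cC$.

Let $X$ solve the state equation with control $u$ after a stopping time $\alpha$. Put $\cV_s=V(s,X_s)$ and $\cZ_s=\zeta(s,X_s,u_s)$. The \emph{regret} is the process $A$ defined by
\begin{equation}\label{regret}
d\cV_s=-f(s,X_s,\cV_s,\cZ_s,u_s)\,ds+dA_s+\cZ_s\cdot dB_s,\qquad A_\alpha=0 .
\end{equation}
We write $A^\eta$ for the regret of $X^\eta$.

\begin{lemma}\label{le-chain}
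The following hold on $[\alpha,T']$.

{\rm(i)} On any event of $\cF_\alpha$ on which $(s,X_s)\in\cR$ for a.e.\ $s$, we have $dA_s=G(s,X_s,u_s)\,ds$. For a.e.\ $\eta$, this applies to $X^\eta$ on all of $\Omega$.

{\rm(ii)} In all cases $0\le dA_s\le C\,ds$, and $\E\sup_s|A_s^\eta-A_s|\le C|\eta|^{1/2}$ for $|\eta|\le1$.
\end{lemma}

\begin{proof}
Let $V^\eps=V*\rho_\eps$, where $\rho_\eps(s,y)=\eps^{-n-2}\rho(s/\eps^2,y/\eps)$ and $\rho$ is a smooth probability density supported in $\{-1<s<0,\ |y|<1\}$. On $\cR$, the derivatives $V^\eps_t,V^\eps_x,V^\eps_{xx}$ converge to $V_t,V_x,V_{xx}$. The first two are uniformly bounded. We claim that $\sigma^\top V^\eps_{xx}\sigma$ is uniformly bounded too.

Fix $q$, $u$ and a unit vector $e$ with $v=\sigma(q,u)e\ne0$. In the integral $\partial_v^2V^\eps(q)=(V*\partial_v^2\rho_\eps)(q)$, write the space variable as $y+\lambda v$ with $y-x\perp v$. Then $|y-x|\le\eps$ and $|\lambda|\le\eps/|v|$. We have $|\sigma(s,y,u)e-v|\le C\eps$. So, by \eqref{hor}, the function $\lambda\mapsto V(s,y+\lambda v)$ differs from an affine function by at most $C(\lambda^2+\eps|\lambda|)\le C\eps^2/|v|^2$. Affine functions of $\lambda$ do not contribute to the integral, and $\|\partial_v^2\rho_\eps\|_{L^1}\le C|v|^2/\eps^2$. This proves the claim.

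It\^o's formula for $V^\eps$ and dominated convergence now give the identity in (i). The map $\eta\mapsto X_s^\eta$ is a local diffeomorphism, so preimages of null sets are null. The rest of (i) follows from Fubini's theorem.

The estimate in (ii) follows from \eqref{regret} and Lemmas \ref{le-flow} and \ref{le-reg}(iii). Letting $\eta\to0$ in (i), and using \eqref{gap}, gives the bounds on $dA$.
\end{proof}

For a trajectory starting at $(t,x)$, let
$$\tau=\inf\{s\ge t:(s,X_s)\notin\cC\}$$
be the first time at which $V$ meets the obstacle along it, or $T$ if there is none. We define $A_T$ as an increasing limit.

\begin{theorem}\label{th-ver}
Assume {\rm(H1)--(H3)}. For every $(t,x)\in[0,T)\times\R^n$ and every control $u$, the following are equivalent:

{\rm(a)} $u$ is optimal;

{\rm(b)} $A_\tau=0$ a.s.;

{\rm(c)} $(s,X_s)\in\cD$ and $u_s=\bu(s,X_s)$ for a.e.\ $s\in[t,\tau)$, a.s.

\noindent In this case $Y_s=V(s,X_s)$, $Z_s=\zeta(s,X_s,u_s)$ and $K_s=0$ on $[t,\tau]$.
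\end{theorem}

\begin{proof}
Subtract \eqref{regret} from \eqref{RBSDE} on $[t,\tau_Y\wedge T']$, linearize the driver, and let $T'\uparrow T$. This gives
$$\E J(t,x;u)-V(t,x)=\E\Big[L_{\tau_Y}(Y-\cV)_{\tau_Y}+\int_t^{\tau_Y}L\,dA\Big],$$
where $L$ is a stochastic exponential with bounded coefficients. Both terms are nonnegative, and $\E\sup L^{-1}\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{loss}
\E\big[\big(A_{\tau_Y}+(Y-\cV)_{\tau_Y}\big)^{1/2}\big]\le C\big(\E J(t,x;u)-V(t,x)\big)^{1/2}.
\end{equation}
If $u$ is optimal, then $Y=\cV$ at $\tau_Y$. So $\tau\le\tau_Y$, and (b) follows. The last assertion then follows from uniqueness for the BSDE on $[t,\tau_Y]$. Conversely, if (b) holds, then $\cV=\cY^\tau$ on $[t,\tau]$. Lemma \ref{le-known}(iii) gives $J\le V$, which is (a).

To compare (b) and (c), put $\theta=\tau\wedge T'$ and $g_r(s)=\avg_{|\eta|\le r}G(s,X_s^\eta,u_s)$. By Lemma \ref{le-chain},
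$$\Big|\E\int_t^\theta g_r(s)\,ds-\E A_\theta\Big|\le Cr^{1/2}.$$
If (b) holds, summing over $r=2^{-k}$ shows that $g_{2^{-k}}(s)\to0$ for a.e.\ $(s,\omega)$ with $s<\theta$. Since $G\ge0$, also $g_r(s)\to0$. Conversely, this convergence gives $\E A_\theta=0$ by dominated convergence. Finally, $\eta\mapsto X^\eta_s$ is a local $C^1$ diffeomorphism. So $g_r(s)\to0$ exactly when $(s,X_s)\in\cD$ and $u_s=\bu(s,X_s)$.
\end{proof}

\section{Feedback Optimal Control: Strong Solvability}

For $q=(t,x)$ put
$$\phi_q(\xi)=2V(q)-V(t,x+\xi)-V(t,x-\xi)+2c_0|\xi|^2,\qquad \Lambda_r(q)=r^{-2}\max_{|\xi|\le r}\phi_q(\xi).$$
The function $\phi_q$ is even, convex and nonnegative, and $\phi_q(0)=0$. For $p\in D^+V(q)$,
\begin{equation}\label{twoside}
-\phi_q(\xi)\le V(t,x+\xi)-V(q)-p\cdot\xi\le c_0|\xi|^2 .
\end{equation}

\begin{definition}
A point $q\in[0,T)\times\R^n$ is \emph{regular} if $\sup_{r>0}\Lambda_r(q)<\infty$.
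\end{definition}

By Alexandrov's theorem, for every $t<T$ the point $(t,x)$ is regular for a.e.\ $x$. By \eqref{hor}, every point with $t<T$ and $\cN(q)=\R^n$ is regular.

We need three lemmas. The first compares a trajectory $X$ with $X^\pm=X^{\pm\eta}$, where $\eta$ is bounded and $\cF_\alpha$-measurable. Put
\begin{align*}
\Xi_s&=\sup_{[\alpha,s]}\big(|X^+-X^-|^2+|X^++X^--2X|\big),\\
S^\eta&=C_0\Xi-(\cV^++\cV^--2\cV)-C_1(\cV^+-\cV^-)^2,\\
\Gamma^\eta_s&=2(A_s-A_\alpha)+C_0(\Xi_s-\Xi_\alpha)+C_2\int_\alpha^s\Xi .
\end{align*}

\begin{lemma}\label{le-super}
The constants $C_0,C_1,C_2$ can be chosen so that $S^\eta\ge0$ on $[\alpha,T']$ and the following holds. There is a positive process $L$ with $L_\alpha=1$ and $dL=L(-C\,ds+\ell\cdot dB)$, $|\ell|\le C$, such that
\begin{equation}\label{super}
LS^\eta+\frac12\int_\alpha^\cdot L\,d(A^\eta+A^{-\eta})-\int_\alpha^\cdot L\,d\Gamma^\eta
\end{equation}
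is a local supermartingale on $[\alpha,T']$.
\end{lemma}

\begin{proof}
Write $\Delta=\cV^++\cV^--2\cV$ and $D=\cV^+-\cV^-$. Let $Z^\Delta,Z^D,Z^S$ be the integrands of the martingale parts of $\Delta,D,S^\eta$. We have $\Delta\le C\Xi$ and $D^2\le C\Xi$. So, given $C_1$, we can choose $C_0$ with $S^\eta\ge0$, and then $|\Delta|\le S^\eta+C\Xi$. By (H1) and (H2), the drivers in \eqref{regret} satisfy
$$f^++f^--2f\le c\big(\Xi+|\Delta|+|Z^\Delta|+|Z^D|^2\big),\qquad |f^+-f^-|\le c\big(\Xi^{1/2}+|Z^D|\big).$$
Take $C_1=2c$. By It\^o's formula,
\begin{align*}
dS^\eta={}&C_0\,d\Xi+2\,dA-d(A^\eta+A^{-\eta})-2C_1D\,d(A^\eta-A^{-\eta})\\
&+\big[f^++f^--2f-C_1|Z^D|^2+2C_1D(f^+-f^-)\big]ds+Z^S\cdot dB .
\end{align*}
We have $|Z^\Delta|\le|Z^S|+2C_1|D||Z^D|$. By Young's inequality, the bracket is therefore at most $C(\Xi+S^\eta+|Z^S|)$. Also $2C_1|D|\le\frac12+2C_1^2D^2$ and $dA^{\pm\eta}\le C\,ds$. Hence, for a suitable $C_2$,
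$$dS^\eta+\tfrac12\,d(A^\eta+A^{-\eta})\le C(S^\eta+|Z^S|)\,ds+d\Gamma^\eta+Z^S\cdot dB .$$
Take $\ell=-CZ^S/|Z^S|$, with $\ell=0$ where $Z^S=0$, and apply the product rule.
\end{proof}

The second lemma propagates regularity along trajectories of small regret.

\begin{lemma}\label{le-tight}
Let $(t,x)$ be regular, and let $X^j$ be trajectories starting there, with regrets $A^j$. Let $\theta_j\le T'$ be stopping times, and let $r_j\to0$ satisfy $\E A^j_{\theta_j}=O(r_j^2)$. Then $\sup_{t\le s\le\theta_j}\Lambda_{r_j}(s,X^j_s)$ is bounded in probability.
\end{lemma}

\begin{proof}
We drop the index $j$. Fix $M$, and take $\alpha=t$ and $\eta=Mre_i$, where $e_1,\dots,e_n$ is the standard basis. Regularity gives $S^\eta_t=O(r^2)$, and Lemma \ref{le-flow} gives $\E[\Xi_\theta+\Gamma^\eta_\theta]=O(r^2)$.

Stop \eqref{super} when $\int L\,d\Gamma^\eta$ reaches $kr^2$, and add $kr^2$. The result is a nonnegative supermartingale. The variables $\sup L$ and $\sup L^{-1}$ are bounded in probability. So the maximal inequality, with $k$ large, shows that $r^{-2}\sup_{[t,\theta]}S^\eta$ is bounded in probability.

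Let $\xi^i=(X^\eta-X^{-\eta})/2$. Since $V$ is Lipschitz in $x$, we have $\phi_{(s,X_s)}(\xi^i_s)\le S^\eta_s+C\Xi_s$. By Lemma \ref{le-flow}, $\xi_s^i=MrJ_s^0e_i+o_\PP(r)$ uniformly in $s$, and $\sup_s|(J^0_s)^{-1}|$ is bounded in probability. So for large $M$ and $j$, with probability close to one, the convex hull of $\pm\xi_s^1,\dots,\pm\xi^n_s$ contains the ball of radius $r$ for all $s$. The lemma follows because $\phi$ is even and convex.
\end{proof}

Let $\Theta_r(q;\xi)$ be the initial value of $r^{-2}S^{r\xi}$ for a trajectory starting at $q$:
\begin{align*}
\Theta_r(q;\xi)={}&4C_0|\xi|^2-r^{-2}\big[V(t,x+r\xi)+V(t,x-r\xi)-2V(q)\big]\\
&-C_1r^{-2}\big[V(t,x+r\xi)-V(t,x-r\xi)\big]^2 .
\end{align*}
Thus $\Theta_r\ge0$ and $\Theta_{\lambda r}(q;\xi)=\lambda^{-2}\Theta_r(q;\lambda\xi)$. By \eqref{hor} and the convexity of $\phi_q$,
\begin{equation}\label{Thbound}
\Theta_r(q;\Sigma(q)e)\le C|e|^2,\qquad \Theta_r(q;\delta w)\le\delta\Lambda_r(q)+4C_0\delta^2\quad(|w|\le1,\ 0\le\delta\le1).
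\end{equation}
The third lemma says that $\Theta_r$ is asymptotically a quadratic form along the noise directions.

\begin{lemma}\label{le-liou}
Let $\cQ\subset\cC\cap\{t\le T'\}$ be compact, let $q_j$ be random points of $\cQ$, and let $r_j\to0$. Suppose that $\Lambda_{Rr_j}(q_j)$ is bounded in probability for every $R$. Write $\Theta^j=\Theta_{r_j}(q_j;\cdot)$ and $\Sigma_j=\Sigma(q_j)$.

Then the Lipschitz constant of $\Theta^j$ on each ball is bounded in probability. Moreover, uniformly for $(\lambda,e,w)$ in bounded sets,
\begin{gather}
\Theta^j(\lambda\Sigma_je)-\lambda^2\Theta^j(\Sigma_je)=o_\PP(1),\label{hom}\\
\Theta^j(w+\Sigma_je)+\Theta^j(w-\Sigma_je)-2\Theta^j(\Sigma_je)-2\Theta^j(w)=o_\PP(1).\label{par}
\end{gather}
\end{lemma}

\begin{proof}
The first assertion follows from the convexity of $\phi_q$ and the Lipschitz continuity of $V$.

Given $\gamma>0$, choose $M_R$ with $\PP(\Lambda_{Rr_j}(q_j)>M_R)\le\gamma2^{-R}$ for all $j$ and all integers $R\ge1$. Outside an event of probability $\gamma$, the point $q_j$ satisfies all these bounds. It therefore suffices to treat deterministic points $q_j=(t_j,x_j)$ with $\sup_j\Lambda_{Rr_j}(q_j)<\infty$ for every $R$. We may also pass to subsequences.

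\emph{Step 1: Blow-up.} Let $q_j\to q$ and $D^+V(q_j)\ni p_j\to p$. For $s\ge0$ put
$$v_j(s,\xi)=r_j^{-2}\big[V(t_j+r_j^2s,x_j+r_j\xi)-V(q_j)-r_jp_j\cdot\xi\big].$$
These functions are uniformly Lipschitz in $s$ and semiconcave in $\xi$. They are locally bounded by \eqref{twoside}. So a subsequence converges locally uniformly to some $v$. Since $q\in\cC$, stability of viscosity solutions gives
$$v_s+F(v_{\xi\xi})=0\ \text{ on }(0,\infty)\times\R^n,\qquad F(P)=\min_u\HH(q,V(q),p,P,u).$$
By Lemma \ref{le-pde}(i), this also holds almost everywhere.

Put $\cN=\cN(q)$; we may assume $\cN\neq\{0\}$. The value $F(P)$ depends only on the restriction of the form $P$ to $\cN$. Passing to the limit in \eqref{hor}, we see that the second derivatives of $v$ along $\cN$ are bounded on $(0,\infty)\times\R^n$.

\emph{Step 2: Ellipticity.} Write $\psi(P)=\psi(q,V(q),p,P)$. We claim that $\sigma\sigma^\top(q,\psi(P))$ is positive definite on $\cN$ for every $P$.

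Suppose that $u_0=\psi(P)$ and $\sigma(q,u_0)^\top\xi=0$. Then $|\sigma(q,u)^\top\xi|\le C|\xi||u-u_0|$ for all $u$. Replacing $P$ by $P-\lambda\xi\xi^\top$ subtracts $\frac\lambda2|\sigma(q,u)^\top\xi|^2$ from the Hamiltonian. The set of $\lambda\ge0$ for which $u_0$ remains the minimizer is closed. By (H3), it contains a right neighborhood of each of its points. So it is $[0,\infty)$. Letting $\lambda\to\infty$ gives $\sigma(q,u)^\top\xi=0$ for all $u$. Thus $\xi\perp\cN$, which proves the claim.

\emph{Step 3: Rigidity.} The Hessians of $v$ along $\cN$ lie in a compact set, and $\psi$ is continuous. So in the equation for $v$ we may restrict $u$ to a compact set on which $\sigma\sigma^\top$ is uniformly positive definite on $\cN$. By Fubini's theorem and Lemma \ref{le-pde}(ii), $v(s,\cdot)$ is a quadratic polynomial on almost every translate of $\cN$. By continuity, $v_0=v(0,\cdot)$ is a quadratic polynomial on every translate of $\cN$. Hence, for $\xi\in\cN$,
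$$k(w):=v_0(w+\xi)+v_0(w-\xi)-2v_0(w)=\lim_{\lambda\to\infty}\lambda^{-2}\big[v_0(w+\lambda\xi)+v_0(w-\lambda\xi)\big].$$
The left side is bounded in $w\in\R^n$. The right side is concave in $w$, because $v_0$ is semiconcave. So $k$ is constant.

It follows that $\bar v(\xi)=v_0(\xi)+v_0(-\xi)$ satisfies
$$\bar v(\lambda\xi)=\lambda^2\bar v(\xi),\qquad \bar v(w+\xi)+\bar v(w-\xi)=2\bar v(\xi)+2\bar v(w)\qquad(\xi\in\cN,\ w\in\R^n).$$
Finally, $\Theta^j(\xi)\to4C_0|\xi|^2-\bar v(\xi)-4C_1(p\cdot\xi)^2$ locally uniformly, and $\Sigma_j\to\Sigma(q)$. This proves \eqref{hom} and \eqref{par}.
\end{proof}

\subsection{Stability of Controls with Small Regret}

\begin{proposition}\label{pr-stab}
Let $(t,x)$ be regular, and let $\cQ\subset\cC$ be compact. For $i=1,2$ and $j\ge1$, let $u^{i,j}$ be controls, with trajectories $X^{i,j}$ starting at $(t,x)$ and regrets $A^{i,j}$. Let $\theta_j$ be stopping times such that $(s,X^{i,j}_s)\in\cQ$ on $[t,\theta_j]$ for $i=1,2$. If $a_j:=\E[A^{1,j}_{\theta_j}+A^{2,j}_{\theta_j}]\to0$, then
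$$\E\int_t^{\theta_j}|u_s^{1,j}-u_s^{2,j}|^2ds\to0 .$$
\end{proposition}

\begin{proof}
Choose $T'<T$ with $\cQ\subset\{s\le T'\}$, and put $I_j(s)=\int_t^s|u^{1,j}-u^{2,j}|^2$. Suppose the assertion is false. Along a subsequence, $\PP(I_j(\theta_j)>\gamma)\ge\gamma$ for some $\gamma>0$.

Let $\BB$ be the unit ball of $\R^n$, and put
$$\pi_r(q)=\avg_{e\in\BB}\Theta_r(q;\Sigma(q)e).$$
By \eqref{Thbound}, $0\le\pi_r\le C$ on $\cQ$.

\medskip\emph{Step 1: Choice of a scale and a time window.} Let $\rho_j=(a_j+1/j)^{1/4}$, and fix a large integer $N$. For $0\le k\le N$ put
$$\alpha_{j,k}=\theta_j\wedge\inf\{s:I_j(s)\ge N^{2k}\rho_j^2\},\qquad \Pi_{j,k}=\sum_{i=1}^2\E\,\pi_{\rho_j}\big(\alpha_{j,k},X^{i,j}_{\alpha_{j,k}}\big).$$
At most $T\sqrt N$ indices $k\ge1$ satisfy $\E[\alpha_{j,k}-\alpha_{j,k-1}]>N^{-1/2}$. The numbers $\Pi_{j,k}$ are bounded. By telescoping, the sum of $\Pi_{j,k-1}-\Pi_{j,k}$ over the remaining indices is at most $C\sqrt N$. So one of the remaining indices satisfies $\Pi_{j,k-1}-\Pi_{j,k}\le CN^{-1/2}$.

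Lemmas \ref{le-tight} and \ref{le-liou} apply at the scale $\rho_j$. By \eqref{hom} and bounded convergence, replacing $\pi_{\rho_j}$ by $\pi_{N^k\rho_j}$ changes $\Pi_{j,k-1}$ and $\Pi_{j,k}$ by $o(1)$, as $j\to\infty$ with $N$ fixed.

We now choose $j=j(N)$ large enough, and put $r=N^k\rho_j$, $\alpha=\alpha_{j,k-1}$ and $\beta=\alpha_{j,k}$. We drop the indices $j$ and $N$, and write $q^i_s=(s,X^i_s)$. As $N\to\infty$,
\begin{gather}
r\to0,\qquad \E[\beta-\alpha]\to0,\qquad \E A^i_\beta=o(r^2),\label{w1}\\
I(\alpha)\le r^2/N^2,\qquad I(\beta)\le r^2,\qquad \PP\big(I(\beta)=r^2\big)\ge\gamma,\label{w2}\\
\limsup\ \sum_{i=1}^2\E\big[\pi_r(q^i_\alpha)-\pi_r(q^i_\beta)\big]\le0 .\label{w3}
\end{gather}
All limits below are as $N\to\infty$. By \eqref{w1} and Lemma \ref{le-tight}, Lemma \ref{le-liou} applies to $q^i_\alpha$ and $q^i_\beta$ at the scale $r$. In particular, there is $\Lambda$ such that the event
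$$F=\{\Lambda_r(q^1_\alpha)\le\Lambda,\ \Lambda_r(q^2_\alpha)\le\Lambda\}\in\cF_\alpha$$
has probability at least $1-\gamma/8$. Fix $\delta\in(0,1)$. It has to be small in Steps 2 and 4, depending only on $\gamma$, $\Lambda$, $T'$ and the data.

\medskip\emph{Step 2: The trajectories separate along the noise directions.} Put $\bar q=q^1_\alpha$ and $\bar\Sigma=\Sigma(\bar q)$. By \eqref{w2} and the usual estimates for SDEs,
$$\E\sup_{[t,\alpha]}|X^1-X^2|^2=o(r^2),\qquad \E\sup_{[t,\beta]}|X^1-X^2|^2\le Cr^2 .$$
Hence, uniformly in $s\in[\alpha,\beta]$,
\begin{equation}\label{sep0}
X^1_s-X^2_s=\int_\alpha^s\big[\sigma(\bar q,u^1)-\sigma(\bar q,u^2)\big]dB+o_\PP(r).
\end{equation}
Indeed, the drift contributes at most $C(\beta-\alpha)\sup|X^1-X^2|+Cr\sqrt{\beta-\alpha}$. By (H1), the omitted martingale has quadratic variation at most
$$C(\beta-\alpha)\sup|X^1-X^2|^2+Cr^2\sup_{s\in[\alpha,\beta]}\omega(|q^1_s-\bar q|)^2=o_\PP(r^2).$$

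By (H1), the Lipschitz constant of $u\mapsto\sigma(q,u)^\top\xi$ is a continuous function of $(q,\xi)$. It vanishes when $\Sigma(q)\xi=0$. By compactness, there is $\lambda>0$ such that it is at most $\delta^2$ whenever $q\in\cQ$, $|\xi|=1$ and $|\Sigma(q)\xi|\le\lambda$.

Split the martingale in \eqref{sep0} according to the eigenvalues of $\bar\Sigma$ above and below $\lambda$. For any $M>0$ we obtain
\begin{equation}\label{sep}
X^1_s-X^2_s=r\big(M\bar\Sigma\bar e_s+\delta\bar w_s\big),\qquad s\in[\alpha,\beta].
\end{equation}
Here $\E\sup|\bar e|^2\le C(\lambda M)^{-2}$, and $\bar w=\tilde w+o_\PP(1)$ uniformly, with $\E\sup|\tilde w|^2\le C\delta^2$. We take $\delta$ small and then fix $M$ large, so that eventually
\begin{equation}\label{sepp}
\PP\big(\sup|\bar e|\le\tfrac12,\ \sup|\bar w|\le\tfrac14\big)\ge1-\gamma/4 .
\end{equation}

\medskip\emph{Step 3: Displacements close to the noise directions cost little.} Let $\mu$ be normalized Lebesgue measure on $\BB\times\BB$. For $(e,w)\in\BB\times\BB$ put
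$$\eta(e,w)=r\big(M\bar\Sigma e+\delta1_Fw\big).$$
Let $X^{i,\eta}$ start at time $\alpha$ from $X^i_\alpha+\eta$, with the control $u^i$. Define
$$\cG^i(e,w)=r^{-2}\int_\alpha^\beta\big|u^i_s-\bu_0\big(s,X_s^{i,\eta(e,w)}\big)\big|^2ds,\qquad \delta'=\delta\Lambda+4C_0\delta^2 .$$
We claim that
\begin{equation}\label{cheap}
\limsup\ \sum_{i=1}^2\E\Big[1_F\int\min\big(\tfrac\kappa2\cG^i,1\big)\,d\mu\Big]\le4\delta' .
\end{equation}
The essential point is that the bound does not depend on $M$.

Fix $i$ and $(e,w)$, and write $\eta_\pm=\eta(\pm e,w)$. Apply Lemma \ref{le-super} to $X^i$ with each of $\eta_+$ and $\eta_-$. By \eqref{w1} and Lemma \ref{le-flow}, uniformly on $[\alpha,\beta]$ and for $\eta=\eta_\pm$,
\begin{gather*}
X^{i,\eta}-X^{i,-\eta}=2\eta+o_\PP(r),\qquad X^{i,\eta}+X^{i,-\eta}-2X^i=o_\PP(r^2),\\
L=1+o_\PP(1),\qquad \Gamma^\eta=o_\PP(r^2).
\end{gather*}
By the Lipschitz bound in Lemma \ref{le-liou}, $r^{-2}S_s^\eta=\Theta_r(q^i_s;\eta/r)+o_\PP(1)$ for $s\in\{\alpha,\beta\}$. For the same reason we may replace $\bar\Sigma$ by $\Sigma(q^i_s)$ in this expression. Put
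$$\mathbb S_s=r^{-2}(S_s^{\eta_+}+S_s^{\eta_-}),\qquad \bar{\mathbb S}_s=2M^2\,\Theta_r\big(q^i_s;\Sigma(q^i_s)e\big)\in[0,CM^2].$$
Then \eqref{par} and \eqref{hom} give $\mathbb S_s=\bar{\mathbb S}_s+2\Theta_r(q_s^i;\delta1_Fw)+o_\PP(1)$. By \eqref{Thbound} and $\Theta_r\ge0$,
\begin{equation}\label{ends}
\mathbb S_\alpha\le\bar{\mathbb S}_\alpha+2\delta'+o_\PP(1),\qquad \mathbb S_\beta\ge\bar{\mathbb S}_\beta-o_\PP(1).
\end{equation}

Given $\eps\in(0,1)$, let $\beta'$ be the first time after $\alpha$ at which $|L-1|\ge\eps$ or $\Gamma^\eta\ge\eps r^2$ for one of $\eta_\pm$, capped at $\beta$. Let $F'=\{\mathbb S_\alpha\le\bar{\mathbb S}_\alpha+2\delta'+\eps\}\in\cF_\alpha$. Both $\PP(F')$ and $\PP(\beta'=\beta)$ tend to one. Stopped at $\beta'$, the two processes \eqref{super} are bounded below. Fatou's lemma gives
$$(1-\eps)\,\E\Big[1_{F'}\Big(\mathbb S_{\beta'}+\frac{A^{i,\eta_+}_{\beta'}}{2r^2}\Big)\Big]\le\E\bar{\mathbb S}_\alpha+2\delta'+5\eps .$$
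The integrand on the left is nonnegative, and $\bar{\mathbb S}$ is bounded. Use \eqref{ends}, let $N\to\infty$, and then let $\eps\to0$. We get
\begin{equation}\label{one}
\E\min\Big(\frac{A^{i,\eta_+}_\beta}{2r^2},1\Big)\le\E\big[\bar{\mathbb S}_\alpha-\bar{\mathbb S}_\beta\big]+2\delta'+o(1).
\end{equation}

On $F$, the map $w\mapsto X^{i,\eta(e,w)}_s$ is a local diffeomorphism. So, for a.e.\ $(e,w)$, Lemma \ref{le-chain}(i) and \eqref{gap} give $A^{i,\eta_+}_\beta\ge\kappa r^2\cG^i(e,w)$ on $F$. Insert this in \eqref{one} and integrate against $\mu$; all the terms are bounded. We have $\int\bar{\mathbb S}_s\,d\mu=2M^2\pi_r(q^i_s)$. Summing over $i$ and using \eqref{w3} proves \eqref{cheap}.

\medskip\emph{Step 4: The two displaced families overlap.} Let $\eps_0=4^{-n-3}$ and $O^i=\{(e,w):\cG^i(e,w)>\eps_0\}$. By \eqref{cheap} and Markov's inequality, for small $\delta$ we have eventually
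\begin{equation}\label{bad}
\PP\big(F\cap\{\mu(O^1)+\mu(O^2)>\eps_0\}\big)\le\gamma/8 .
\end{equation}

On $F$, and for $s\in[\alpha,\beta]$, define $\Psi^i_s(e,w)=(e',w')$ by
$$e'=e+1_{i=1}\bar e_s,\qquad X_s^{i,\eta(e,w)}=X^2_s+r\big(M\bar\Sigma e'+\delta w'\big).$$
By \eqref{sep} and Lemma \ref{le-flow}, uniformly in $(s,e,w)$,
$$w'=w+1_{i=1}\bar w_s+o_\PP(1),\qquad \partial_ww'=I+o_\PP(1).$$
Combine this with \eqref{sepp} and \eqref{bad}. For large $N$, there is an event of probability greater than $1-\gamma$ on which $\mu(O^1)+\mu(O^2)\le\eps_0$ and the following holds for all $s$ and $i$. The map $\Psi^i_s$ is injective on $\BB\times\BB$, its Jacobian is at most $2$, and its image contains $\frac12\BB\times\frac12\BB$.

We work on this event. The set
$$D_s=\big(\tfrac12\BB\times\tfrac12\BB\big)\setminus\big(\Psi_s^1(O^1)\cup\Psi^2_s(O^2)\big)$$
satisfies $\mu(D_s)\ge4^{-n}/2$. For $(e',w')\in D_s$, put $y=X^2_s+r(M\bar\Sigma e'+\delta w')$. For each $i$, this point equals $X_s^{i,\eta(e,w)}$ for some $(e,w)\notin O^i$. Integrate the inequality $|u^1_s-u^2_s|^2\le2\sum_i|u^i_s-\bu_0(s,y)|^2$ over $D_s$, and change variables:
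$$\tfrac12\,4^{-n}|u_s^1-u^2_s|^2\le4\sum_{i=1}^2\int_{(O^i)^c}\big|u^i_s-\bu_0\big(s,X_s^{i,\eta(e,w)}\big)\big|^2d\mu .$$
Integrating over $s\in[\alpha,\beta]$ gives $I(\beta)-I(\alpha)\le4^{n+2}\eps_0r^2=r^2/4$. This holds with probability greater than $1-\gamma$, which contradicts \eqref{w2}.
\end{proof}

\subsection{The Main Theorem}

The closed-loop equation is
\begin{equation}\label{CL}
dX_s=b\big(s,X_s,\bu(s,X_s)\big)\,ds+\sigma\big(s,X_s,\bu(s,X_s)\big)\,dB_s,\quad s\in[t,\tau],\qquad X_t=x .
\end{equation}
A \emph{solution} is a continuous adapted process, defined up to its exit time $\tau$ from $\cC$, which satisfies $(s,X_s)\in\cD$ for a.e.\ $s<\tau$ and solves \eqref{CL}.

\begin{theorem}\label{th-main}
Assume {\rm(H1)--(H3)}, and let $(t,x)$ be regular. This is the case for every $t<T$ and almost every $x$, and also whenever $t<T$ and $\cN(t,x)=\R^n$.

{\rm(i)} There is an optimal control $\bar u$. If $\bar\tau$ is the exit time of its trajectory from $\cC$, then a control is optimal if and only if it equals $\bar u$ a.e.\ on $[t,\bar\tau]$.

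{\rm(ii)} Every minimizing sequence satisfies $\E\int_t^{\bar\tau}|u^j_s-\bar u_s|^2ds\to0$.

{\rm(iii)} The trajectory of $\bar u$ is a strong solution of \eqref{CL}. It is the only solution, even among processes adapted to a larger filtration in which $B$ is a Brownian motion. Along it, $Y_s=V(s,X_s)$, $Z_s=\zeta(s,X_s,\bu(s,X_s))$ and $K_s=0$ on $[t,\bar\tau]$.
\end{theorem}

\begin{proof}
If $(t,x)\notin\cC$, then $\tau=t$ for every control, and Theorem \ref{th-ver} gives the result. So let $(t,x)\in\cC$, and put
$$\fd(s,y)=\min\big\{(h-V)(s,y),\ T-s,\ (1+|y|)^{-1}\big\}.$$
This function is continuous, and Lipschitz in $y$ with some constant $c_1$. For $\delta>0$, the set $\{\fd\ge\delta\}$ is a compact subset of $\cC$.

Let $(u^j)$ be a minimizing sequence. For $0<\delta<\fd(t,x)$, let $\theta_j^\delta$ be the first time at which $\fd(s,X_s^j)=\delta$. Along any trajectory, $\fd(\tau_Y,X_{\tau_Y})\le(Y-\cV)_{\tau_Y}$. So \eqref{loss} shows that $\theta_j^\delta\le\tau_{Y^j}$ with probability tending to one, and that $A^j(\theta^\delta_j)\to0$ in probability. These regrets are bounded, so
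\begin{equation}\label{small}
\E A^j(\theta^\delta_j)\to0 .
\end{equation}
By Proposition \ref{pr-stab} and the stability of SDEs, as $j,k\to\infty$,
\begin{equation}\label{cauchy}
\E\Big[\int_t^{\theta_j^\delta\wedge\theta_k^\delta}|u^j-u^k|\,ds+\sup_{[t,\,\theta_j^\delta\wedge\theta_k^\delta]}|X^j-X^k|\Big]\to0 .
\end{equation}

\emph{Step 1: Existence.} Let $\delta_k=2^{-k}\fd(t,x)$. After passing to a subsequence and relabeling, we may assume that
$$\E\Big[A^k(\vartheta_k)+\int_t^{\vartheta_k}|u^k-u^{k+1}|\,ds+\eps_k\Big]\le2^{-k},$$
where $\vartheta_k=\theta_k^{\delta_k}\wedge\theta_{k+1}^{\delta_k}$ and $\eps_k=\sup_{[t,\vartheta_k]}|X^k-X^{k+1}|$.

Let $\bar u=\lim u^k$ where the limit exists, and let $\bar u$ be a fixed element of $U$ elsewhere. Denote its trajectory and regret by $\bar X$ and $\bar A$. The stopping times $\hat\vartheta_j=\inf_{k\ge j}\vartheta_k$ increase to some $\hat\vartheta$. On $[t,\hat\vartheta_j]$ we have $u^k\to\bar u$ a.e., and $|X^j-\bar X|\le\sum_{k\ge j}\eps_k$. Since $\zeta$ is continuous, \eqref{regret} gives $\bar A(\hat\vartheta_j)=\lim_kA^k(\hat\vartheta_j)=0$. So $\bar A(\hat\vartheta)=0$. By Theorem \ref{th-ver}, it remains to show that $\hat\vartheta\ge\bar\tau$.

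Fix a sample point with $\sum\eps_k<\infty$ and $\hat\vartheta<\bar\tau$. Then $\fd(s,\bar X_s)\ge3c$ on $[t,\hat\vartheta]$ for some $c>0$. Choose $j$ with $\delta_j<c$ and $c_1\sum_{k\ge j}\eps_k<c$. Then $\fd(s,X^j_s)>2c$ on $[t,\hat\vartheta_j]$. By continuity, this also holds on $[t,s']$ for some $s'>\hat\vartheta_j$.

Let $k\ge j$ be the first index with $\vartheta_k<s'$. At time $\vartheta_k$, both $X^k$ and $X^{k+1}$ are within $c/c_1$ of $X^j$. So $\fd>c>\delta_k$ at both points. This contradicts the definition of $\vartheta_k$. Hence $\bar u$ is optimal.

\emph{Step 2: Convergence and uniqueness.} Let $(u^j)$ be any minimizing sequence, and define $\bar\theta^\delta$ for $\bar X$ as above. By \eqref{small} and Proposition \ref{pr-stab}, \eqref{cauchy} holds with $\bar u$ in place of $u^k$. It follows that $\PP(\theta_j^\delta<\bar\theta^{2\delta})\to0$ for small $\delta$. Since $\bar\theta^{2\delta}\uparrow\bar\tau$ as $\delta\to0$ and $U$ is bounded, (ii) follows.

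Applied to a constant sequence, (ii) shows that every optimal control equals $\bar u$ on $[t,\bar\tau]$. The converse follows from Theorem \ref{th-ver}(b). This proves (i).

\emph{Step 3: The closed loop.} By Theorem \ref{th-ver}, $\bar X$ solves \eqref{CL}, and $(Y,Z,K)$ has the stated form.

Consider any solution of \eqref{CL}, possibly in a larger filtration, and extend its control by a constant after $\tau$. Lemmas \ref{le-flow}, \ref{le-chain} and \ref{le-super}--\ref{le-liou}, Proposition \ref{pr-stab}, and the equivalence of (b) and (c) in Theorem \ref{th-ver} do not use that the filtration is Brownian. So this solution has zero regret up to $\tau$. The argument of Step 2, applied to a constant sequence, shows that it coincides with $\bar X$.
\end{proof}

\begin{remark}
Two restrictions in the theorem are necessary. The control has no influence on the optimal cost after $\bar\tau$, so it cannot be unique there. Uniqueness can also fail at points that are not regular. For example, take $dX=u\,ds$, $U=[-1,1]$, $f=u^2/2$, a large obstacle, and a smooth even $\Phi$ for which $u\equiv0$ is not optimal from $x=0$. Then the optimal controls from $x=0$ come in pairs $\pm u$.
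\end{remark}

\section{Examples}

\begin{example}
Let $b_0,b_1,\sigma_0,\sigma_1$ be matrix-valued functions of $(t,x)$ of class $C^2_b$. No condition is imposed on their ranks. Let $f_0(t,x,y,z)$, $\Phi$ and $h$ satisfy (H1) and (H2). Assume that $f_0$ involves only those components of $z$ that correspond to the columns of $\sigma_1$ below.

(a) \emph{Control of drift and covariance.} Let $u=(v,a)$ range over a compact convex set on which the matrix $a$ is positive definite. Take
$$b=b_0+b_1v,\qquad \sigma=\big(\sigma_0a^{1/2},\ \sigma_1\big),\qquad f=f_0+f_1(u),$$
where $f_1$ is Lipschitz and strongly convex. An example is $f_1=|v|^2+\tr a-\log\det a$. The Hamiltonian equals $f_1(u)$ plus an affine function of $u$. So (H3) holds.

(b) \emph{A control that can switch off the noise.} Take
$$U=[0,1],\qquad b=b_0,\qquad \sigma=(u\sigma_0,\ \sigma_1),\qquad f=f_0-cu,\quad c>0 .$$
Up to terms without $u$, the Hamiltonian is $\frac12\varpi u^2-cu$, where $\varpi=\tr(\sigma_0^\top P\sigma_0)$. If $\varpi\ge c/2$, it is strongly convex. Otherwise its derivative on $U$ is at most $-c/2$. So (H3) holds with $\kappa_R=c/4$, although the Hamiltonian need not be convex in $u$.

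In both cases, Theorem \ref{th-main} gives a strong optimal feedback from almost every initial state, for arbitrary nonconvex $f_0$, $\Phi$ and $h$ in this class.
\end{example}

\begin{example}
This example is Tanaka's equation in the form of a control problem. Take $n=d=1$ and
$$U=\{-1,1\},\qquad b=0,\qquad \sigma=u,\qquad f=-u\arctan x,\qquad \Phi=0,$$
with a constant obstacle so large that $K=0$. Conditions (H1) and (H2) hold, and the noise is nondegenerate. The Hamiltonian has a unique minimizer for $x\ne0$, but (H3) fails as $x\to0$.

For every control, $X$ is a Brownian motion started at $x$. Hence
$$\E J(t,x;u)\ge-\E\int_t^T|\arctan(x+B_s-B_t)|\,ds .$$
The right side is the value. It is approached by the controls $u_s=\sgn X_{t_k}$, $s\in[t_k,t_{k+1})$, along finer and finer partitions. An optimal control must therefore satisfy $u=\sgn X$ a.e., so that $dB=\sgn X\,dX$.

Reflecting $X$ after its first zero preserves its law and leaves $B$ unchanged. It changes $X_T$ with positive probability. So $X$ is not adapted to $\mathbb F$. Thus there is no optimal control from any initial point with $t<T$, and (H3) cannot be dropped from Theorem \ref{th-main}.
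\end{example}

\end{document}
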